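# Gaussian White Noise Models: Le Cam Bounds for Monotone Functions and Multivariate Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $d$-variate interval censored data with a Gaussian white noise model. We assume that the inspection distribution is known and that every possible outcome of an inspection has probability at least $b>0$. For any family of distributions whose orthant probabilities differ by at most $\epsilon\le 1/2$, the Le Cam distance between the two experiments is at most $C(d,b)\,\epsilon^{1/2}\log^{2d+3}(1/\epsilon)$. This holds for every sample size and inspection distribution, with no smoothness assumption, and the exponent $1/2$ is optimal. Asymptotic equivalence follows for every identifiable family that is compact in the uniform norm. For uniform inspection times, $b<2^{-d}$, and the class defined by a concave modulus of continuity for the marginals, equivalence holds if and only if the modulus tends to zero.

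## 1. Introduction

Wellner [22] distinguishes two uses of the white noise model in the study of monotone functions. It can be studied for itself, and it describes the limiting behavior of estimators near a fixed point. He ends by proposing a Brownian sheet model for bivariate interval censoring.

This paper concerns a third use, in which the Gaussian model replaces the whole censored data experiment, for all bounded loss functions at once. The classical theorems of this kind require about $d/2$ derivatives in dimension $d$, and a distribution function need not have them. We show that monotonicity can take the place of these derivatives in every dimension.

Suppose that the inspection distribution is known and that the probabilities of the possible outcomes are bounded below. Our main result bounds the Le Cam distance in terms of the uniform diameter of the parameter set, independently of the sample size. Global equivalence follows for identifiable, uniformly compact families. For uniform inspection times, any fixed modulus of continuity therefore suffices, however slowly it tends to zero. Equivalence fails for the class obtained by allowing jumps of a fixed size.

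Section 2 reviews earlier work, and Section 3 states the results. Section 4 gives a bound for Poisson experiments. Section 5 combines it with the shape constraint to prove the main theorem. The global results and the lower bound are proved in Section 6, and Section 7 lists some open problems.

## 2. Approximation by white noise; some earlier results

Asymptotic equivalence with white noise was established by Brown and Low [3] for regression, by Nussbaum [17] for density estimation, and by Grama and Nussbaum [9] for binary and other exponential family regressions. For Hölder classes these results need smoothness greater than $1/2$, and Brown and Zhang [4] gave counterexamples at $1/2$. Brown, Carter, Low and Zhang [2] weakened the condition for densities to compactness in the Besov spaces $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. Ray and Schmidt-Hieber [18] found the exact order of the distance for smoothness in $(1/2,1]$.

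In dimension $d$, Reiß [20] treated Gaussian regression with smoothness greater than $d/2$. He also noted that equivalence fails for functions of bounded variation. Jirak, Meister and Rohde [12] recently relaxed the condition $d/2$ for additive regression.

These results do not cover the classes considered here. A continuous distribution function on the line need not belong to $B^{1/2}_{2,2}$, and for $d\ge2$ even Lipschitz smoothness does not exceed $d/2$. Work on multivariate distribution functions has instead concentrated on particular estimators and losses; see Gao and Wellner [7], Groeneboom [10], and Fang, Guntuboyina and Sen [6].

Several ideas in our proofs come from elsewhere. Section 4 adapts the martingale embedding method of Eldan, Mikulincer and Zhai [5]. Skorokhod embedding was used for equivalence in [8], and square roots of empirical Gram matrices in [20]. The factorization norm of a family of boxes is familiar from discrepancy theory [16]. We also use localization [17], shuffling [1, 15], and Yatracos sets [23]. The lower bound follows [18] in accumulating a small discrepancy over many binary problems.

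The main new step is in Section 5. There the data are used to choose coordinates and regions in which the Poisson bound applies with no loss of a factor $\log n$.

## 3. Interval censoring and its white noise model

### 3.1. *The experiments*

Let $\xi$ have an unknown law $F$ on $\mathbb R^d$, with marginals $F_j$. We use the same letter for a law and its distribution function. Let $T$ be independent of $\xi$, with a known but arbitrary law $G$ on $[0,1]^d$. In the experiment $\mathcal E_n$ we observe $n$ independent copies of
$$(T,\ 1\{\xi_1\le T_1\},\dots,1\{\xi_d\le T_d\}).$$
With respect to $\nu=G\otimes(\text{counting measure})$, one observation has density
$$p_F(t,a)=F\{x: 1\{x_j\le t_j\}=a_j \text{ for all } j\},\qquad a\in\{0,1\}^d .$$
In the experiment $\mathcal G_n$ we observe
$$dX_a(t)=2\sqrt{p_F(t,a)}\,dG(t)+n^{-1/2}dW_a(t),\qquad a\in\{0,1\}^d, \tag{3.1}$$
where the $W_a$ are independent white noises with control measure $G$. For uniform $G$ they are Brownian sheets.

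Write $\Delta_n(\mathcal F)$ for the Le Cam distance between $\mathcal E_n$ and $\mathcal G_n$ on the parameter set $\mathcal F$, and put
$$\|F-F'\|=\max_a\sup_{t\in[0,1]^d}|p_F(t,a)-p_{F'}(t,a)|.$$
Our standing assumption is that, for some $b>0$,
$$p_F\in\{0\}\cup[b,1]\quad \nu\text{-almost everywhere, for all }F\in\mathcal F. \tag{3.2}$$

A bounded number of inspections of each variable is covered by repeating coordinates of $\xi$, which increases $d$. Condition (3.2) then asks that every rectangle that can be reported have probability at least $b$.

### 3.2. *The results*

**THEOREM 3.1.** *Suppose that $\mathcal F$ satisfies (3.2) and has $\|\cdot\|$-diameter at most $\epsilon\in(0,1/2]$. Then, for every $n\ge1$ and every $G$,*
$$\Delta_n(\mathcal F)\le C\,\epsilon^{1/2}\log^{2d+3}(1/\epsilon),$$
*where $C$ depends only on $d$ and $b$.*

**THEOREM 3.2.** *Fix $G$. Suppose that $\mathcal F$ satisfies (3.2), is compact for $\|\cdot\|$, and is identifiable, in the sense that $p_F=p_{F'}$ a.e. implies $\|F-F'\|=0$. Then $\Delta_n(\mathcal F)\to0$.*

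Now let $0<b<2^{-d}$, and let $\omega$ be positive, nondecreasing and concave on $(0,1]$. Let $\mathcal F_\omega$ consist of all $F$ such that $p_F(t,a)\ge b$ for all $t\in[0,1]^d$ and all $a$, and
$$F_j(y)-F_j(x)\le\omega(y-x),\qquad 0\le x<y\le1,\quad 1\le j\le d .$$
For large $x$ put $\varepsilon(x)=\omega(r)$, where $r$ solves $xr^d\omega(r)^2=1$.

**THEOREM 3.3.** *Let $G$ be uniform. For each $\eta\in(0,1/2)$ there are $c,C>0$ such that, for all large $n$,*
$$c\,\varepsilon(n)^{1/2+\eta}\le\Delta_n(\mathcal F_\omega)\le C\,\varepsilon(n/\log n)^{1/2-\eta}.$$
*In particular, $\Delta_n(\mathcal F_\omega)\to0$ if and only if $\omega(0+)=0$. If $\omega(r)=r^\alpha$ with $0<\alpha\le1$, then*
$$\Delta_n(\mathcal F_\omega)=n^{-\alpha/(4\alpha+2d)+o(1)} .$$

The lower bound is proved on a subfamily of diameter at most $\varepsilon(n)$. Thus the exponent $1/2$ in Theorem 3.1 cannot be increased, in any dimension.

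**THEOREM 3.4.** *Let $d=1$. Theorems 3.1 and 3.2 also hold for sampling from a nondecreasing right-continuous density $f$ with respect to $G$. Here $b\le f\le1/b$ replaces (3.2), the norm is the supremum norm, and the Gaussian model is $dX=2\sqrt f\,dG+n^{-1/2}dW$.*

**Remark 1.** Condition (3.2) cannot simply be dropped; compare [19]. Take $d=1$, $G$ uniform, $F(t)=t$ and $F'(t)=\min\{t,2(t-n^{-1/2})_+\}$. With probability at least $1-e^{-1/2}$, a sample from $F$ contains an observation that is impossible under $F'$. The two Gaussian laws, however, are contiguous.

**Remark 2.** A single sheet, as in [22], arises as follows. Let $d=2$ and let $G$ be uniform. Consider laws with the same marginals as $F_0$ and within $o(n^{-1/4})$ of it, where $p_{F_0}\ge b$. Then $p_F-p_{F_0}=\pm(F-F_0)$, and linearizing (3.1) costs $o(1)$ in total variation. By Theorem 3.1 and sufficiency, $\mathcal E_n$ is asymptotically equivalent to
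$$dX(t)=F(t)\,dt+n^{-1/2}\sigma(t)\,dW(t),\qquad \sigma^{-2}(t)=\sum_a 1/p_{F_0}(t,a).$$

### 3.3. *Facts about the Le Cam distance*

The deficiency of $(P_\theta)$ with respect to $(Q_\theta)$ is $\inf_M\sup_\theta\|MP_\theta-Q_\theta\|_{TV}$, where $M$ ranges over Markov kernels. The distance $\Delta$ is the larger of the two deficiencies. All our experiments are dominated and have standard Borel sample spaces. We use the following facts from [14].

- $\Delta$ is the supremum of its values on finite parameter subsets.
- On a finite parameter set, convergence in law of the likelihood ratios implies convergence in $\Delta$.
- $\Delta$ is subadditive over independent products.

For a finite measure $\Lambda$, let $\mathcal P(f,\Lambda)$ denote observation of a Poisson process with intensity $f\,d\Lambda$. Let $\mathcal G(f,\Lambda)$ denote observation of $2\sqrt f\,d\Lambda+dW$, where $W$ has control measure $\Lambda$. In both models the Hellinger affinity is $\exp\{-\frac12\int(\sqrt f-\sqrt{f'})^2d\Lambda\}$. Hence, in both,
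$$\|P_f-P_{f'}\|_{TV}\le\|\sqrt f-\sqrt{f'}\|_{L_2(\Lambda)}. \tag{3.3}$$

**LEMMA 3.1.** (Localization.) *Let $\mathcal A_1,\mathcal A_2,\mathcal B_1,\mathcal B_2$ have a common finite parameter set. Call a subset good if $\Delta(\mathcal A_i,\mathcal B_i)\le\beta$ on it for $i=1,2$. Suppose that each of $\mathcal A_1$ and $\mathcal B_2$ admits a confidence set which is always good or empty, and which misses the parameter with probability at most $\alpha$. Then*
$$\Delta(\mathcal A_1\otimes\mathcal A_2,\ \mathcal B_1\otimes\mathcal B_2)\le2(\alpha+\beta).$$

**Proof.** Keep the observation from $\mathcal A_1$, and let its confidence set choose the kernel applied to the other observation. This gives $\Delta(\mathcal A_1\otimes\mathcal A_2,\mathcal A_1\otimes\mathcal B_2)\le\alpha+\beta$. Repeat the argument, keeping the observation from $\mathcal B_2$. □

## 4. Poisson processes and white noise

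For a finite family $H$ of functions, let $\gamma(H)$ be the infimum of the numbers $R$ for which
$$h(z)=\langle\theta_h,\phi(z)\rangle,\qquad|\theta_h|\le R,\qquad|\phi(z)|\le1, \tag{4.1}$$
with $\phi$ a measurable map into a Euclidean space. This is the factorization norm. It is subadditive for families with a common index set: concatenate the maps $(R_i/R)^{1/2}\phi_i$, where $R=\sum R_i$.

**PROPOSITION 4.1.** *Let $\Lambda$ have total mass $\lambda$, let $h\ge-1$ for $h\in H$, and put $\kappa=\max_h(\int h^4d\Lambda)^{1/2}$. Then, with a universal constant $C$,*
$$\Delta\big(\mathcal P(1+h,\Lambda),\mathcal G(1+h,\Lambda)\big)\le C\{\gamma(H)\log^2(e+\lambda)+\kappa\}.$$

We need a matrix estimate. In this section $\|\cdot\|$ is the operator norm.

**LEMMA 4.1.** *Let $v_1,\dots,v_N$ be independent vectors in $\mathbb R^D$ with $|v_i|\le2$. Put $S=\sum v_iv_i^T$, $V=ES$ and $\ell=\operatorname{tr}V$. Then*
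$$E\|S^{1/2}-V^{1/2}\|^2\le C\min\{\ell,\ \log(2D)\log^2(e+\ell)\}.$$

**Proof.** The first bound follows from $\|S^{1/2}\|^2\le\operatorname{tr}S$. For the second, let $x>0$ and put
$$Y_x=(V+x)^{-1/2}(S-V)(V+x)^{-1/2}.$$
This is a sum of independent centered matrices of norm at most $4/x$, and $\|EY_x^2\|\le4/x$. The matrix Bernstein inequality [21, Theorem 1.4] gives $P(\|Y_x\|>y)\le2De^{-xy^2/11}$ for $y\le1$. Also, $S-V$ has expected squared Hilbert–Schmidt norm at most $4\ell$. Therefore
$$E\min(1,\|Y_x\|^2)\le\min\{1,\ C\log(2D)/x,\ 4\ell/x^2\}.$$
Now
$$S^{1/2}-V^{1/2}=\frac1\pi\int_0^\infty x^{1/2}\{(V+x)^{-1}-(S+x)^{-1}\}\,dx ,$$
and the matrix in braces has norm at most $2\min(1,\|Y_x\|)/x$. Apply Minkowski's inequality, using the three bounds on $(0,1)$, $(1,e+\ell)$ and $(e+\ell,\infty)$ respectively. □

**Proof of Proposition 4.1.** Take a representation (4.1). We may assume $R\le1/2$, so that $|h|\le1/2$.

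*Reduction of dimension.* Project $\phi$ on the eigenvectors of $\int\phi\phi^Td\Lambda$ with eigenvalue at least one. Their number $D$ is at most $\lambda$. Each $h$ changes by at most $R$, both uniformly and in $L_2(\Lambda)$. By (3.3) the experiments move by at most $CR$, and $\kappa$ becomes at most $2\kappa+2R^2$. We may thus assume $1\le D\le\lambda$, the case $D=0$ being trivial. Approximating $\phi$ uniformly by simple functions and using sufficiency, we may also take the sample space to be finite.

*Embedding.* Let $N$ be large, with $q=\lambda/N\le1/2$. Identify $L_2(\Lambda)$ isometrically with a subspace of $\mathbb R^N$. Under $P_0$, let $Z_1,\dots,Z_N$ be i.i.d. with law $\Lambda/\lambda$, and let $B$ be an independent Brownian motion in $\mathbb R^N$. Let $\tau_i$ be the exit time of $B_i$ from $(-q,1-q)$. Define
$$M_i(u)=\frac{B_i(u\wedge\tau_i)}{1-q}\in[-1,1],\qquad \frac{dP_h}{dP_0}=\prod_{i=1}^N\{1+h(Z_i)M_i(\infty)\}.$$
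Under $P_0$, $M_i(\infty)$ equals $1$ with probability $q$, and $-q/(1-q)$ otherwise. So these likelihood ratios converge in law to those of $\mathcal P(1+h,\Lambda)$ as $N\to\infty$.

Under $P_h$ the pairs $(Z_i,B_i)$ are independent, and $B$ has drift $\beta$ given by
$$\beta_i(u)=\frac{1\{u<\tau_i\}\,h(Z_i)}{(1-q)\{1+h(Z_i)M_i(u)\}} .$$
Put $s(u)=P_0(\tau_1>u)/\{q(1-q)^2\}$. We have $E_0\tau_1=q(1-q)$ and
$$E_0e^{\tau_1}=\cos\{\sqrt2(q-\tfrac12)\}/\cos(1/\sqrt2)\le1+Cq .$$
Hence
$$\int_0^\infty s(u)\,du=\frac1{1-q},\qquad s(u)\le\frac C{e^u-1}. \tag{4.2}$$
Let $A_u$ be the $N\times D$ matrix with rows $1\{u<\tau_i\}\phi(Z_i)^T/(1-q)$, and put $S_u=A_u^TA_u$. Direct calculation gives
$$E_h\int_0^\infty|\beta(u)-A_u\theta_h|^2du\le C\kappa^2,\qquad E_hS_u=s(u)\int(1+m_uh)\,\phi\phi^Td\Lambda, \tag{4.3}$$
where $m_u=E_0\{M_1(u)\mid\tau_1>u\}\in[-1,1]$.

*Rotation.* Choose an orthogonal $N\times N$ matrix $O_u$, as a Borel function of $(u,A_u)$, to minimize
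$$\rho_u=\max_{g\in H}|O_uA_u\theta_g-\sqrt{s(u)}\,g| .$$
This choice does not depend on the true parameter $h$. To bound the minimum, however, we may use a matrix that does.

Define $\Gamma_u\theta=\{s(u)(1+m_uh)\}^{1/2}\langle\theta,\phi\rangle\in L_2(\Lambda)$. Then $\Gamma_u^T\Gamma_u=E_hS_u$. By polar decomposition, some orthogonal $O$ satisfies $\|OA_u-\Gamma_u\|=\|S_u^{1/2}-(E_hS_u)^{1/2}\|$. Since $|\sqrt{1+m_uh}-1|\le|h|$ and $\int h^2g^2d\Lambda\le\kappa^2$, we obtain
$$\rho_u\le R\,\|S_u^{1/2}-(E_hS_u)^{1/2}\|+\kappa\sqrt{s(u)} .$$
Apply Lemma 4.1 with $\ell\le C\lambda/(e^u-1)$. Use its first bound for $u>\log(e+\lambda)$ and its second bound otherwise. This yields
$$E_h\int_0^\infty\rho_u^2\,du\le C\{R^2\log^4(e+\lambda)+\kappa^2\}. \tag{4.4}$$

*The Gaussian experiment.* By Lévy's theorem, $\int O_u\,dB(u)$ is a Brownian motion under $P_0$. So $\zeta=\int_0^\infty\sqrt{s(u)}\,O_u\,dB(u)$ has law $N(0,I/(1-q))$. On the same sample space define
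$$\frac{dQ_h}{dP_0}=\exp\Big\{\langle h,\zeta\rangle-\frac{\int h^2d\Lambda}{2(1-q)}\Big\}.$$
This is a Gaussian shift experiment with means $h/\sqrt{1-q}$. By Girsanov's theorem,
$$E_h\log\frac{dP_h}{dQ_h}=\frac12E_h\int_0^\infty|O_u\beta(u)-\sqrt{s(u)}\,h|^2du .$$
Bound this by (4.3) and (4.4), apply Pinsker's inequality, and let $N\to\infty$. Finally, $|2\sqrt{1+h}-2-h|\le h^2$, so the shift experiment with means $h$ is within $C\kappa$ of $\mathcal G(1+h,\Lambda)$. □

## 5. Monotone functions: the bound for all sample sizes

Proposition 4.1 cannot be applied directly, for three reasons. The factorization norm is unbounded even for step functions with one jump. The fourth moment term grows with $n$. So does the factor $\log^2(e+\lambda)$.

We remove these obstacles in Sections 5.2–5.3, 5.4 and 5.5 respectively. Constants in this section depend only on $d$ and $b$.

### 5.1. *Reductions*

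We may assume that $\mathcal F$ is finite and that $\epsilon=2^{-J_0}\le b/8$ for an integer $J_0$.

We may also assume that $G$ has uniform marginals on $[0,1)$. Indeed, put $G_j^{-1}(u)=\inf\{x:G_j(x)>u\}$, and write $T_j=G_j^{-1}(U_j)$ with each $U_j$ uniform. Then $\xi_j\le T_j$ exactly when $G_j(\xi_j-)\le U_j$. Replace $T$ by $U$ and $\xi_j$ by $G_j(\xi_j-)$. This preserves (3.2) and does not increase the diameter. By sufficiency, it leaves both experiments unchanged.

Fix $F_0\in\mathcal F$, and put $p_0=p_{F_0}$ and $\mathcal Z=\{p_0\ge b\}$. Since $\epsilon<b$, every $p_F$ is a.e. at least $b$ on $\mathcal Z$ and zero elsewhere.

Let $\mathcal P_n=\mathcal P(p_F,n\nu)$. We claim that
$$\Delta(\mathcal E_n,\mathcal P_n)\le C\epsilon. \tag{5.1}$$
Given $m-r$ observations from $p_F$, add $r$ from $p_0$ and permute at random. Relative to a true sample of size $m$, the result has density $\binom mr^{-1}\sum_{|I|=r}\prod_{i\in I}(p_0/p_F)(z_i)$. Its second moment is $E(1+\chi^2)^{|I\cap I'|}$, where $I,I'$ are independent uniform $r$-subsets and
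$$\chi^2=\int_{\mathcal Z}(p_0-p_F)^2/p_F\,d\nu\le C\epsilon^2.$$
By comparison with sampling with replacement [11, Theorem 4], this moment is at most $(1+r\chi^2/m)^r$. So the total variation error is at most $Cr\epsilon/\sqrt m$.

To pass in either direction between sample sizes $n$ and $N\sim\text{Poisson}(n)$, discard observations or add them in this way. The error is at most $C\epsilon E|N-n|/\sqrt n$, which proves (5.1).

It remains to compare $\mathcal P_n$ with $\mathcal G_n$. From here on $n\ge1$ may be real.

### 5.2. *Locating the mass*

**LEMMA 5.1.** *In each of $\mathcal E_n$, $\mathcal P_n$ and $\mathcal G_n$, and for each Borel set $B$ with $G(B)>0$, there is an estimator $\hat p$ such that, for every law $F$,*
$$E\sum_a\int_B|\hat p(t,a)-p_F(t,a)|\,dG(t)\le C\,G(B)\,\{nG(B)\}^{-1/(d+2)}.$$

**Proof.** We may assume $M=nG(B)\ge1$. Cut each axis into $k=\lceil M^{1/(d+2)}\rceil$ intervals of equal marginal probability under $G(\cdot\mid B)$. On a product $Q=\prod I_j$ of these intervals, $p_F(\cdot,a)$ oscillates by at most $\sum_jF_j(I_j)$. The mean oscillation under $G(\cdot\mid B)$ is therefore at most $d/k$.

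On $Q\cap B$, use the number of observations with outcome $a$, divided by $nG(Q\cap B)$. In $\mathcal G_n$, clip $X_a(Q\cap B)/\{2G(Q\cap B)\}$ to $[0,1]$ and square it. In each case the expected distance from $[\inf_Qp_F,\sup_Qp_F]$ is at most $\{nG(Q\cap B)\}^{-1/2}$. By Cauchy–Schwarz these errors have mean at most $(k^d/M)^{1/2}$. □

A *grid* is a finite subset of $[0,1)$ containing $0$. Let $\Pi_*$ consist of the multiples of $2^{-L}$, where $n\le2^L<2n$. A *system of grids* is a sequence $\Pi_{J_0}\subset\Pi_{J_0+1}\subset\cdots$ which is eventually equal to $\Pi_*$ and satisfies $|\Pi_J|<2^{C_0J}$.

Let $\pi_J$ and $\pi_*$ denote rounding down to these grids, applied coordinatewise to vectors. We say that $F$ *fits* the system if
$$F_j(\pi_*x)-F_j(\pi_Jx)\le2^{-J}\qquad\text{for all }x\in[0,1),\ j\le d,\ J\ge J_0. \tag{5.2}$$

**LEMMA 5.2.** *For a suitable integer $C_0$, one can compute from either $\mathcal P_{n/4}$ or $\mathcal G_{n/4}$ a system of grids which the true $F$ fits with probability at least $1-C\epsilon$.*

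**Proof.** Fix $j$ and $J$, and put $\delta=2^{-J}$ and $\eta=\delta/16$. For a dyadic interval $I\subset[0,1)$, let $m_I$ be the mean of $F_j$ over $I$. Since $F_j(t_j)=\sum_{a:a_j=1}p_F(t,a)$, Lemma 5.1 for the slab $\{t_j\in I\}$ gives estimators with
$$E|\hat m_I-m_I|\le C(n|I|)^{-1/(d+2)}.$$
Let $I^-$ and $I^+$ be the neighbors of $I$ of the same length. Put $m=\hat m=0$ to the left of $[0,1)$, and $m=\hat m=1$ to its right. Then $m_{I^-}\le F_j\le m_{I^+}$ on $I$. Call $I$ *steep* if $m_{I^+}-m_{I^-}>\eta$. There are at most $2/\eta$ steep intervals of each length.

Starting from $[0,1)$, treat each interval $I$ that is reached as follows.

1. If $n|I|<\delta^{-3(d+2)}$, call it *short* and stop.
2. Otherwise, if $\hat m_{I^+}-\hat m_{I^-}\le3\eta$, call it *flat* and stop.
3. Otherwise bisect it and treat both halves.

Consider the event that $|\hat m_{I^\pm}-m_{I^\pm}|\le\eta$ whenever $I$ is a half of a steep interval and $n|I|\ge\delta^{-3(d+2)}$. These intervals form a deterministic collection. By Markov's inequality and a geometric sum over lengths, the event fails with probability at most $C\eta^{-2}\delta^3\le C\delta$.

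On this event, induction shows that every bisected interval is steep. The short intervals all have the same length, so there are at most $4/\eta$ of them. On each flat interval,
$$\hat m_{I^-}-\eta\le F_j\le\hat m_{I^-}+4\eta .$$
Choose a $j$th marginal $F^*$ from $\mathcal F$ that obeys all these bounds. Then $|F_j-F^*|\le5\eta$ outside the short intervals.

Form a grid from the point $0$, the points of $\Pi_*$ in the closures of the short intervals, and, for each multiple $y$ of $\eta$, the first point of $\Pi_*$ at which $F^*\ge y$. It has at most $C\delta^{-3d-7}$ points. If there is no such $F^*$, or if there are more than $4/\eta$ short intervals, use $\{0\}$ instead.

Suppose that $x\in\Pi_*$ is not in this grid, and let $x'$ be the preceding grid point. Neither point lies in a short interval, and $F^*(x)-F^*(x')\le\eta$. Hence $F_j(x)-F_j(x')\le11\eta\le\delta$ on our event.

Let $\Pi_J$ be the union of these grids over all $j$ and all levels from $J_0$ to $J$. For large $J$ the interval $[0,1)$ is itself short, so $\Pi_J=\Pi_*$. The failure probabilities sum to at most $C\epsilon$. □

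### 5.3. *Consequences of the shape constraint*

Fix a system of grids, and let $\mathcal F_\Pi$ be the set of $F\in\mathcal F$ that fit it. Put $q_F(t,a)=p_F(\pi_*t,a)$. By (5.2),
$$|q_F(t,a)-p_F(\pi_Jt,a)|\le d\,2^{-J},\qquad F\in\mathcal F_\Pi. \tag{5.3}$$
The *cells of level $J$* are the level sets of $(t,a)\mapsto(\pi_Jt,a)$. There are at most $2^{C_1J}$ of them.

**LEMMA 5.3.** *Fix $F'\in\mathcal F_\Pi$, put $h_F=q_F-q_{F'}$, and let $J\ge J_0$.*

*(i) The family $\{q_F:F\in\mathcal F_\Pi\}$ has a uniform net of radius $\delta_J=C_22^{-J}$ and log-cardinality at most $C2^JJ^{4d+1}$.*

*(ii) $\gamma\{h_F:F\in\mathcal F_\Pi\}\le C\epsilon^{1/2}J_0^{2d}$.*

*(iii) Suppose that $\mathcal S\subset\mathcal F_\Pi$, and that $|h_F|\le C2^{-J}$ on a Borel set $\Omega$ for all $F\in\mathcal S$. Then $\gamma\{h_F1_\Omega:F\in\mathcal S\}\le C'2^{-cJ}$.*

**Proof.** The grid $\Pi_J$ cuts $\mathbb R$ into at most $2^{C_0J}$ left-open intervals. Number them from left to right, starting at zero. A *block of type $(J,l)$*, $0\le l\le C_0J$, is the union of those numbered $i2^l,\dots,(i+1)2^l-1$ for some $i$. Blocks of one type are disjoint. Every run of consecutive intervals is a disjoint union of blocks, with at most two of each type.

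Apply this decomposition to every term on the right of
$$1_{(-\infty,\pi_*x]}=1_{(-\infty,\pi_{J_0}x]}+\sum_{J>J_0}1_{(\pi_{J-1}x,\pi_Jx]},$$
$$1_{(\pi_*x,\infty)}=1_{(\pi_{J_0}x,\infty)}-\sum_{J>J_0}1_{(\pi_{J-1}x,\pi_Jx]} .$$
Multiplying over coordinates and integrating gives a finite expansion
$$q_F(z)=\sum_Rs_R(z)F(R),\qquad s_R(z)\in\{0,\pm1\},\quad z=(t,a).$$
Here $R$ is a product of $d$ blocks, labelled by their types, and its *level* is the largest $J$ among them. We keep only boxes with $s_R\not\equiv0$.

There are at most $CJ^{2d}$ combinations of types with level at most $J$. The expansion has three properties.

(a) The terms of level at most $J$ sum to $p_F(\pi_Jt,a)$.

(b) There are at most $2^{CJ}$ boxes of level at most $J$. Over these boxes, both $\sum|s_R(z)|$ and $\sum F(R)$ are at most $CJ^{2d}$.

(c) If $R$ has level $J$, then $|F(R)-F'(R)|\le C2^{-J}$.

To check (c) for $J>J_0$, note that one side of $R$ lies in some $(\pi_{J-1}x,\pi_*x]$, and use (5.2). For $J=J_0$, note that $F(R)$ is a signed sum of at most $2^d$ values of $p_F$, and use the bound on the diameter.

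For (i), retain the boxes of level at most $J$, and round each $F(R)$ down to a multiple of $2^{-J}J^{-2d}$. By (a), (b) and (5.3), the error is at most $C2^{-J}$. The result is described by at most $2^{CJ}$ nonnegative integers with sum at most $C2^JJ^{4d}$. This gives the stated cardinality.

For (ii), properties (b) and (c) show that the coefficients of $h_F$ at level $J$ have sum of squares at most $C2^{-J}J^{2d}$. Take $\phi$ proportional to the vector of the $s_R$ of that level. The level $J$ parts of the $h_F$ then have factorization norm at most
$$C2^{-J/2}J^{2d}. \tag{5.4}$$
Sum over $J\ge J_0$.

For (iii), put $i=\lfloor J/C_1\rfloor$. If $i<J_0$, the claim follows from (ii). Otherwise choose a point $z_Q\in Q\cap\Omega$ in each cell $Q$ of level $i$ that meets $\Omega$. Let $r_F$ be the part of $h_F$ of level greater than $i$. By (a),
$$h_F(z)=h_F(z_Q)+r_F(z)-r_F(z_Q),\qquad z\in Q\cap\Omega .$$
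Taking $\phi$ to be the vector of cell indicators, the first term has factorization norm at most $C2^{-J}2^{C_1i/2}\le C2^{-J/2}$. By (5.4), each of the other two has factorization norm at most $C2^{-i/2}i^{2d}$. □

### 5.4. *A confidence set*

For the rest of this section, restrict $\nu$ and all cells to $\mathcal Z$. There put
$$\bar p_F=p_0+q_F-q_{F_0},$$
so that $b/2\le\bar p_F\le2$ and $|\bar p_F-p_F|\le2\epsilon$. Since $G$ has uniform marginals,
$$n\int|q_F-p_F|\,d\nu\le2^dn\sum_j\int_0^1\{F_j(x)-F_j(\pi_*x)\}\,dx\le 2^dd .$$
Thus $n\int(\bar p_F-p_F)^2d\nu\le C\epsilon$. By (3.3), we may replace $p_F$ by $\bar p_F$ in any of our Poisson or Gaussian experiments at a cost of $C\epsilon^{1/2}$ in total variation.

Call $\mathcal S\subset\mathcal F$ *narrow* if its members fit a common system of grids and, for all $F,F'\in\mathcal S$ and $J\ge J_0$,
$$n\nu\{|q_F-q_{F'}|>5\delta_J\}\le M_J,\qquad M_J=C_38^JJ^{4d+1}. \tag{5.5}$$

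**LEMMA 5.4.** *For a suitable $C_3$, each of $\mathcal P_{n/2}$ and $\mathcal G_{n/2}$ admits a confidence set which is always narrow or empty, and which misses $F$ with probability at most $C\epsilon^{1/2}$.*

**Proof.** Split the experiment into two independent halves. Use the first to construct the grids of Lemma 5.2, and condition on them. In the second, replace $p_F$ by $\bar p_F$.

Let $\psi(x)=x$ in the Poisson case and $\psi(x)=2\sqrt x$ in the Gaussian case. In both, $\psi'\ge1/2$ on $[b/2,2]$. The normalized count or increment $X(B)$ over a set $B\subset\mathcal Z$ has mean $\int_B\psi(\bar p_F)\,d\nu$. Moreover,
$$P\{|X(B)-EX(B)|>y\nu(B)\}\le2e^{-cy^2n\nu(B)},\qquad0<y\le C_2 .$$

For each $J\ge J_0$, consider the sets $B=\{u-u'>3\delta_J\}$ with $n\nu(B)>M_J/2$, where $u,u'$ belong to the net of Lemma 5.3(i). Let $\mathcal S$ consist of those $F\in\mathcal F_\Pi$ for which
$$\Big|X(B)-\int_B\psi(\bar p_F)\,d\nu\Big|\le\delta_J\nu(B)/5\qquad\text{for all such }J\text{ and }B.$$
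If the true $F$ fits the grids and $C_3$ is large, a union bound shows that $F$ is excluded with probability at most $\sum_{J\ge J_0}2\exp(-2^J)\le C\epsilon$.

Now let $F,F'\in\mathcal S$ have approximants $u,u'$. The corresponding set $B$ contains $\{q_F-q_{F'}>5\delta_J\}$, and $\psi(\bar p_F)-\psi(\bar p_{F'})>\delta_J/2$ on $B$. Both laws could not pass the test on $B$, so $n\nu(B)\le M_J/2$. Exchanging $F$ and $F'$ gives (5.5). □

### 5.5. *Comparison on a narrow set*

**LEMMA 5.5.** *On every narrow set, $\Delta(\mathcal P_{n/2},\mathcal G_{n/2})\le C\epsilon^{1/2}J_0^{2d+3}$.*

**Proof.** Replace $p_F$ by $\bar p_F$. Fix $F'$ in the set, and put $h_F=q_F-q_{F'}=\bar p_F-\bar p_{F'}$.

Let $K_J$ be the union of the cells $Q$ of level $J$ with $n\nu(Q)>M_J$. By (5.5), each such cell contains a point where $|h_F|\le5\delta_J$. So (5.3) gives $|h_F|\le C2^{-J}$ throughout $K_J$.

Since $M_J$ increases to infinity, the sets $K_J$ decrease and are eventually empty. Put $K_{J_0-1}=\mathcal Z$, on which $|h_F|\le\epsilon$. The regions $\Omega_J=K_{J-1}\setminus K_J$, $J\ge J_0$, partition $\mathcal Z$ and do not depend on $F$. They satisfy
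$$n\nu(\Omega_J)\le2^{C_1J}M_J,\qquad|h_F|\le C2^{-J}\ \text{ on }\Omega_J .$$
In particular, $\log\{e+n\nu(\Omega_J)\}\le CJ$, whatever the value of $n$. Splitting according to the size of $|h_F|$ and using (5.5), we also get
$$n\int_{\Omega_J}h_F^4\,d\nu\le C\sum_{i\ge J}2^{-4i}M_i\le C2^{-J}J^{4d+1}.$$

Both experiments are products of their restrictions to the regions. On $\Omega_J$, apply Proposition 4.1 with $d\Lambda=(n/2)\bar p_{F'}\,d\nu$ and the functions $h_F/\bar p_{F'}$. The division multiplies $\gamma$ by at most $2/b$. By Lemma 5.3(ii) and (iii), the sum of the distances is at most
$$C\sum_{J\ge J_0}\Big[J^2\min\{\epsilon^{1/2}J_0^{2d},\,2^{-cJ}\}+2^{-J/2}J^{2d+1}\Big].$$
Splitting this sum at $J=J_0/c$ gives the result. □

**Proof of Theorem 3.1.** Each of $\mathcal P_n$ and $\mathcal G_n$ is equivalent to the product of two halves. Apply Lemma 3.1, using Lemmas 5.4 and 5.5, and add (5.1). □

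## 6. Global equivalence and the lower bound

### 6.1. *Upper bounds*

**Proof of Theorem 3.2.** Fix $\epsilon\in(0,1/2]$. By compactness and identifiability, there is $\eta>0$ such that $\int|p_F-p_{F'}|\,d\nu<2\eta$ implies $\|F-F'\|\le\epsilon$ on $\mathcal F$.

Pass to uniform marginals as in Section 5.1, and split both experiments into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Take $\hat p$ from Lemma 5.1 with $B$ the whole cube. The set $\{F:\int|\hat p-p_F|\,d\nu<\eta\}$ has diameter at most $\epsilon$, and it misses $F$ with probability at most $C\eta^{-1}n^{-1/(d+2)}$. Apply Lemma 3.1 and Theorem 3.1 to each finite subfamily. This gives
$$\limsup_n\Delta_n(\mathcal F)\le C\epsilon^{1/2}\log^{2d+3}(1/\epsilon).$$
Let $\epsilon\to0$. □

**Proof of Theorem 3.4.** The proof of (5.1) applies to the densities $f$. Extend $bf$ from $[0,1]$ to a distribution function $F$. The Poisson intensity is then $(n/b)\,p_F(t,1)\,dG(t)$, with $p_F(t,1)\ge b^2$.

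For $d=1$, the estimators in Lemma 5.2 use only the outcome $a=1$. Lemmas 5.3–5.5 apply with $\mathcal Z=[0,1)\times\{1\}$. The two preceding proofs therefore hold with $n/b$ and $b^2$ in place of $n$ and $b$. □

**Proof of the upper bound in Theorem 3.3.** Let $nr^d\omega(r)^2=\log n$. We may assume that $\omega(r)=\varepsilon(n/\log n)$ is small, since otherwise the bound is trivial.

In each half of either experiment, use the estimators from the proof of Lemma 5.1 on equal cubes of side between $r/2$ and $r$. There are at most $Cn$ cubes, and $p_F$ oscillates by at most $d\omega(r)$ on each. Bernstein's inequality, or the Gaussian tail bound, gives a uniform error of at most $C\omega(r)$ with probability at least $1-1/n$. This yields confidence sets of diameter $C\omega(r)$. Since $\omega(r)\ge n^{-1/2}$, Lemma 3.1 and Theorem 3.1 give the claim. □

### 6.2. *The lower bound in Theorem 3.3*

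**Proof.** *A subfamily.* Choose weights $w_a>b$ with sum one and
$$\sigma=\sum_a(-1)^{d-|a|}w_a^{-2}\ne0,\qquad |a|=\textstyle\sum_j a_j.$$
For example, take all but one of them equal. Let $\mu$ be the law on $\{-1,2\}^d$ with $p_\mu(t,a)=w_a$ on the cube.

Fix a small $c_0>0$, and then a small $\epsilon_0>0$. Define $\epsilon$, $k$ and $r$ by
$$\epsilon=\min\{\varepsilon(n)/8,\epsilon_0\},\qquad k=\lfloor c_0/\epsilon\rfloor,\qquad nr^d\epsilon^2=1 .$$
For large $n$ we have $\omega(r)\ge8\epsilon$. Since $\omega(x)\ge x\omega(1)$, we also have $r\le512\epsilon/\omega(1)\le1/k$. So the cubes
$$Q_i=[(i-1)/k,\ (i-1)/k+r)^d,\qquad 1\le i\le k,$$
are disjoint.

Let $\mu_{i,0}$ be uniform on $Q_i$. Let $\mu_{i,1}$ have density $1+\prod_j\chi_i(x_j)$ with respect to $\mu_{i,0}$, where $\chi_i$ is $1$ on the first half of the side of $Q_i$ and $-1$ on the second. Put
$$F_\theta=(1-k\epsilon)\mu+\epsilon\sum_{i=1}^k\mu_{i,\theta_i},\qquad\theta\in\{0,1\}^k .$$
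A subinterval of $[0,1]$ of length $x$ has marginal mass at most $c_0x+4\epsilon\min(1,x/r)$, which is at most $\omega(x)$ by concavity. Also $|p_{F_\theta}-w_a|\le c_0$. Thus $F_\theta\in\mathcal F_\omega$.

Changing $\theta_i$ from $0$ to $1$ adds $(-1)^{d-|a|}\epsilon\Psi_i(t)$ to the density. Here $\Psi_i$ is a product of tent functions of height $1/2$, supported on $Q_i$. In particular, the family has diameter at most $\epsilon$.

*One cube.* Write the two possible densities over $Q_i$ as $p$ and $p(1+u)$. Integrals below are over $Q_i\times\{0,1\}^d$ with respect to $\nu$. We have $\int up=0$, $n\int u^2p\asymp1$ and $n\int u^4p=O(\epsilon^2)$. For small $c_0$, the quantity $n\int u^3p$ has the sign of $\sigma$ and is of exact order $\epsilon$.

For $s\in(0,1)$, the Hellinger transforms $\int(dP_0)^{1-s}(dP_1)^s$ of the data over $Q_i$ are
$$H_i=(1-x_i/n)^n\ \text{ in }\mathcal E_n,\qquad e^{-y_i}\ \text{ in }\mathcal G_n,$$
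where
$$x_i=n\int\{1+su-(1+u)^s\}\,p,\qquad y_i=2s(1-s)\,n\int(\sqrt{1+u}-1)^2p .$$
Taylor expansion gives
$$y_i-x_i=\frac{s(1-s)(1-2s)}{12}\,n\int u^3p+O(\epsilon^2).$$
Choose $s\in\{1/4,3/4\}$ with $(1-2s)\sigma>0$. Since $1/n\le\epsilon^2$, we obtain, for small $\epsilon_0$,
$$H_i\ge e^{-y_i}+c\epsilon. \tag{6.1}$$

*A decision problem.* Give $\theta$ the uniform prior. For $\alpha\in[k^{-1/2},k^{1/2}]$, put $\ell(0,\alpha)=2(1-s)\alpha^s$ and $\ell(1,\alpha)=2s\alpha^{s-1}$. The arithmetic–geometric mean inequality gives
$$(1-s)\alpha^s\,dP_0+s\alpha^{s-1}\,dP_1\ge(dP_0)^{1-s}(dP_1)^s, \tag{6.2}$$
with equality when $\alpha=dP_1/dP_0$. With $\tau=1/(4\sqrt k)$, use the utility
$$U=\prod_{i=1}^k\{1-\tau\ell(\theta_i,\alpha_i)\},$$
whose factors lie in $[1/2,1]$.

In $\mathcal E_n$ the posterior factorizes over the cubes, so an optimal rule acts separately on each. Given the numbers $N_i$ of inspections in the cubes, the $k$ problems are independent. By (6.2), the conditional expected utility is at most $\prod_i(1-\tau\varrho_i^{N_i})$, where $\varrho_i=1-x_i/(nr^d)\in[0,1]$.

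These factors are positive and increasing in $N_i$, and multinomial counts are negatively associated [13]. Since $E\varrho_i^{N_i}=H_i$, every rule in $\mathcal E_n$ satisfies
$$EU\le\prod_i(1-\tau H_i). \tag{6.3}$$

In $\mathcal G_n$, let $\alpha_i$ be the likelihood ratio on $Q_i$, clipped to the permitted interval. The log-likelihood ratios are Gaussian with bounded parameters. So the losses $\ell_i$ are independent, with $E\ell_i^2\le C$ and $E\ell_i\le e^{-y_i}+O(k^{-2})$.

Let $V=\prod_i(1-\tau E\ell_i)$ be the expected utility of this rule. By (6.1), the right side of (6.3) is at most
$$V(1-c\tau\epsilon)^k\le V(1-c'\epsilon^{1/2}).$$
For each $m\ge2$, a second order expansion of each factor about its mean shows that the Gaussian rule satisfies
$$EU^m\le V^m(1+C_m\tau^2)^k\le C_m'V^m .$$

Suppose that a kernel maps $\mathcal E_n$ to within $\delta$ of $\mathcal G_n$. Apply the Gaussian rule to its output. By Hölder's inequality, the expected utility is at least $V-(EU^m)^{1/m}\delta^{1-1/m}$. Comparison with (6.3) gives $\delta^{1-1/m}\ge c_m\epsilon^{1/2}$. Since $m$ is arbitrary and $\epsilon\ge c\,\varepsilon(n)$, the lower bound follows.

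The remaining assertions hold because $\varepsilon(x)\to\omega(0+)$, and $\varepsilon(x)=x^{-\alpha/(2\alpha+d)}$ when $\omega(r)=r^\alpha$. □

## 7. Some open problems

1. Is a logarithmic factor needed in Theorem 3.1?

2. Our kernels depend on $G$ and $\mathcal F$, and they are not designed for computation. Is there an efficient transformation that needs neither?

3. Which experiment should replace (3.1) when (3.2) fails, as it does when two inspection times can be arbitrarily close?

4. Equivalence transfers decision rules, but it need not send one maximum likelihood estimator to the other. Can the experiments be coupled so that the two estimators agree to first order? This would connect the present results with the questions about the Brownian sheet estimator raised in [22].
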